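# The Space Complexity of Exact Minimax Efficiency in Non-Parametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function can be learned from noisy evaluations, at the minimax rate in the supremum norm, by a predictor about as small as any description of the function at that accuracy. We show that this is impossible if the minimax constant is also required, and we determine the cost. Consider Hölder functions of order $\nu\le1$ in $d$ variables under a uniform design, and let $K\asymp(n/\log n)^{d/(2\nu+d)}$. Up to powers of $\log(1/\eta)$, coming within a factor $1+\eta$ of the exact minimax error takes

$$K\,\eta^{-\kappa}\ \text{ bits},\qquad \kappa=\max\Big\{\frac{d}{2d+2\nu},\ \frac{d-1}{d+2}\Big\}.$$

A trigonometric predictor needs $K\eta^{-d/\min\{3,\,d+2\nu\}}$ coefficients, which is polynomially more. For $d=1$, no passive design lowers the number of bits. In no dimension can a passive design attain the constant with $O(K)$ bits.

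## 1 Introduction and Motivation

A regression estimate costs samples to train and memory to keep. Maran and Restelli (2024) study both costs for smooth functions under the supremum norm. Their algorithm, DUPA, outputs a trigonometric polynomial that converges at the minimax rate with $K\asymp(n/\log n)^{d/(2\nu+d)}$ coefficients. A packing argument shows that any predictor of this accuracy occupies $\Omega(K)$ bits. At the level of rates, the two resources do not compete.

Statistical optimality has a finer meaning in this problem. Since Korostelev (1993), the minimax error $\varepsilon_n$ has been known together with its leading constant. An estimator with error $(1+\eta)\varepsilon_n$ uses $(1+\eta)^{2+d/\nu}$ times more samples than necessary. Can a predictor of size $O(K)$ avoid this waste? If not, how fast must its size grow as $\eta\to0$?

The available bounds are far apart. Packing gives $\Omega(K)$, with no dependence on $\eta$. Rounding Korostelev's estimator to accuracy $\eta\varepsilon_n$ gives $O(K\eta^{-d/\nu})$. We close this gap up to powers of $\log(1/\eta)$.

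### 1.1 Contributions and paper structure

1. **A lower bound on space.** Error $(1+\eta)\varepsilon_n$ requires $\Omega(K\eta^{-\kappa})$ bits. With fewer bits, the worst-case failure probability tends to one (Theorem 3).

2. **A matching code.** $\widetilde O(K\eta^{-\kappa})$ bits suffice (Theorem 2). The exponent $\kappa$ is below one for all $d$ and $\nu$, whereas $d/\nu$ is unbounded. Its second branch dominates when $d\ge4$, or when $d=3$ and $\nu>3/4$.

3. **The cost of Fourier features.** For estimators that output a trigonometric polynomial, the optimal number of real coefficients is $\widetilde\Theta(K\eta^{-d/q})$, where $q=\min\{3,d+2\nu\}$ (Theorems 1 and 4). The exponent $d/q$ always exceeds $\kappa$.

4. **Arbitrary passive designs.** The results above concern equidistributed designs, such as a grid or uniform random points. For $d=1$, the bound $\Omega(K\eta^{-\kappa})$ holds for every passive design. For every $d$, all passive designs need $\Omega(K\log(1/\eta))$ bits (Theorem 5).

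We treat $0<\nu\le1$, the range in which the minimax constant has an elementary formula. All statements are for fixed $\eta$ and $n\to\infty$.

**Paper structure.** Section 2 fixes the setting. Sections 3 and 4 construct the trigonometric estimator and the code. Section 5 states the lower bounds, and Section 6 discusses earlier work. Complete proofs are in the appendices.

## 2 Preliminaries

We write $|x|=\|x\|_\infty$ and $[f]=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\nu$. The model is that of Maran and Restelli, with the period normalized to one.

**Assumption 1** *(Passive design with sub-Gaussian noise).* At most $n$ points $x_i$ are chosen in advance, possibly using a random seed. The learner observes $Y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent, centered and $\sigma$-sub-Gaussian.

**Assumption 2** *(Smooth and periodic function).* The function $f$ is $\mathbb Z^d$-periodic and $\max\{\|f\|_\infty,[f]\}\le L$, for known $L$ and $\nu\in(0,1]$.

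Let $\psi(y)=(1-|y|^\nu)_+$ and $\rho=\|\psi\|_2$. Define

$$R=\Big\lceil\Big(\frac{(2\nu+d)\rho^2L^2\,n}{2d\,\sigma^2\log n}\Big)^{\frac1{2\nu+d}}\Big\rceil,\qquad K=R^d,\qquad \varepsilon_n=LR^{-\nu}.$$

For an estimator $\widehat f$, let $P_n(r)$ be the supremum of $\mathbb P(\|\widehat f-f\|_\infty>r\varepsilon_n)$ over the allowed functions and noise laws. The estimator is **$\eta$-efficient** if $P_n(1+\eta)\to0$. Theorems 1 and 5(i) confirm that $\varepsilon_n$ is the exact minimax error over passive designs.

An estimator **stores $S$ bits** if, for each value of the seed, its output ranges over at most $2^S$ functions. We denote by $\mathbb T_N$ the trigonometric polynomials of degree at most $N$ in each variable.

The positive constants $c,C,\eta_0$ depend only on $d$ and $\nu$, and we always take $0<\eta\le\eta_0$. A tilde on $O$ or $\Theta$ hides powers of $\log(1/\eta)$.

**Rescaling.** From now on we replace $f$ by $f(\cdot/R)/\varepsilon_n$. The domain becomes a torus of side $R$ and volume $K$. The class becomes $\{[f]\le1,\ \|f\|_\infty\le R^\nu\}$, and the target error is $1+\eta$. Put

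$$\mu=\frac Kn\sum_i\delta_{Rx_i},\qquad \tau^2=\frac{K\sigma^2}{n\varepsilon_n^2}=(1+o(1))\frac{\rho^2}{2\log K},\tag{1}$$

and $\|g\|_\mu^2=\int g^2d\mu$. Under Gaussian noise, the Kullback–Leibler divergence between the data generated by $f$ and by $g$ is $\|f-g\|_\mu^2/(2\tau^2)$.

A design is **equidistributed** if, for every fixed $h$ with $1/h\in\mathbb N$, we have $\max_Q|\mu(Q)h^{-d}-1|\to0$ in probability. Here $Q$ runs over the cells of the grid $h\mathbb Z^d$. Regular grids and independent uniform points are equidistributed. For such designs, $\int G(\cdot-x)\,d\mu\to\int G$ in probability, uniformly in $x$, whenever $G$ is continuous and compactly supported.

Finally, we set

$$\psi_{x,\theta}(y)=(1+\theta-|y-x|^\nu)_+,\qquad \psi_x=\psi_{x,0},\qquad B_x=\{y:|y-x|\le1\}.$$

By dilation, $\|\psi_{x,\theta}\|_2^2=(1+\theta)^{2+d/\nu}\rho^2$.

## 3 Efficient Estimation via Convolution Kernels

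Both of our estimators start from the function $u$ obtained by averaging the observations over each cell of $h\mathbb Z^d$.

**Lemma 1.** *Let the design be equidistributed, and fix $A,\theta>0$. For a small enough fixed $h$, with probability tending to one uniformly over functions and noise laws,*

$$\int_{|y-x|\le A}(u-f)^2\,dy\le(1+\theta)\rho^2\qquad\text{for all }x.\tag{2}$$

Korostelev's estimator smooths the data with the kernel $\psi/\|\psi\|_1$. To obtain a trigonometric polynomial, we replace $\psi$ by a band-limited approximation. The resulting loss is governed by the second differences $\Delta_z\psi=\psi(\cdot+z)-2\psi+\psi(\cdot-z)$.

**Lemma 2.** *For all $z\neq0$ and $0<t\le1/4$,*

$$\|\Delta_z\psi\|_2^2\le C|z|^q\log^2(e+1/|z|),\qquad \|\Delta_{te_1}\psi\|_2^2\ge ct^q.$$

The value $d+2\nu$ in the definition of $q$ comes from the cusp of $\psi$ at the origin. The value $3$ comes from its kinks.

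**Theorem 1.** *For an equidistributed design, there is an $\eta$-efficient linear estimator with values in $\mathbb T_N$, where $N\le CR\,(\log^2(1/\eta)/\eta)^{1/q}$.*

## 4 The Label-Coding Algorithm: Design and Bounds

An efficient predictor does not have to stay within $O(\eta)$ of Korostelev's estimate. It only has to be within $1+\eta$ of every function compatible with (2). Our code stores just enough to meet these constraints.

Let $\theta=\eta/3$. Take a $\theta^{1/\nu}$-net $\mathcal X$ of $[0,1]^d$ of size $O(\theta^{-d/\nu})$, and let $\mathcal T=\theta\mathbb Z\cap[-5-2\rho,\,5+2\rho]$. A locally square-integrable function $v$ gives the pair $(x,t)\in\mathcal X\times\mathcal T$ the **label** $s\in\{\pm1\}$ if

$$\int_{\operatorname{supp}\psi_{x,\theta}}\big(\psi_{x,\theta}-s(v-t)\big)_+^2\le(1+\theta)\rho^2.\tag{3}$$

A pair cannot receive both labels, by convexity and because $\|\psi_{x,\theta}\|_2^2>(1+\theta)\rho^2$. It may receive neither. A set of pairs is *shattered* if each of its sign patterns is produced by some $v$.

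**Lemma 3** (Alon et al., 2021). *Suppose a class of partial labelings of $M\ge2$ points shatters no set of more than $V$ points. Then there is a family of $2^{O(V\log^2M)}$ total labelings that contains an extension of each member of the class.*

> **Algorithm 1: Label coding**
>
> *Training.* Compute $u$. For each integer point $z$ of the torus:
> 1. Compute $a_z=\lfloor\int_{z+[0,1]^d}u\rfloor$ and store its difference from an earlier neighbour. Store the first such integer in full.
> 2. Store the index of a total labeling that extends the labels of $u(z+\cdot)-a_z$.
>
> *Prediction at $z+y$, with $y\in[0,1)^d$.*
>
> 3. Let $x\in\mathcal X$ be nearest to $y$.
> 4. Find $t$ such that $(x,t)$ has stored label $+1$ and $(x,t+\theta)$ has stored label $-1$.
> 5. Return $a_z+t$.

**Theorem 2.** *For an equidistributed design, Algorithm 1 is $\eta$-efficient and stores at most $CK\eta^{-\kappa}\log^C(1/\eta)$ bits.*

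The main step is the following geometric bound.

**Lemma 4.** *Let $0<\beta<1/2$ and $x_1,\dots,x_V\in[0,1]^d$. Suppose that for every $s\in\{\pm1\}^V$ there is a function $v$ with*

$$\int_{B_{x_i}}(\psi_{x_i}-s_iv)_+^2\le\rho^2-\beta\qquad\text{for all }i.$$

*Then $V\le C\beta^{-\kappa}\log^C(1/\beta)$.*

**Proof Sketch.** We pair nearby points and give each pair opposite signs. A discrepancy bound makes the signed sum of their kernels small. A weighted sum of the hypotheses then has a small term linear in $v$, opposed by a quadratic term proportional to the number of cubes $B_{x_i}$ covering each location. The difficulty lies in the region covered by few cubes. We control it by repeatedly discarding protruding cubes and doubling the weights of the rest.

## 5 Lower bounds

All the lower bounds use Gaussian noise, and all allow randomized estimators.

**Theorem 3.** *For an equidistributed design, every estimator that stores at most $cK\eta^{-\kappa}$ bits has $P_n(1+\eta)\to1$.*

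**Theorem 4.** *For an equidistributed design, every estimator with values in $\mathbb T_N$, where $N\le R\eta^{-1/q}\log^{-4}(1/\eta)$, has $P_n(1+\eta)\to1$.*

**Theorem 5.** *For every passive design, the following hold.*

*(i) Every estimator has $P_n(1-\eta)\to1$.*

*(ii) Every estimator that stores at most $cK\log(1/\eta)$ bits has $P_n(1+\eta)\ge1/4$ for large $n$.*

*(iii) If $d=1$, the same holds for every estimator that stores at most $cK\eta^{-\kappa}$ bits.*

**Proof Sketch.** There are about $K$ separate regions, so somewhere the noise hides a bump of any fixed $L^2$ norm below $\rho$. The estimator cannot tell where, and must guard against such bumps almost everywhere. We design faint backgrounds that make an upward bump of height $1+2\eta$ plausible at some prescribed points, and a downward bump plausible at the others. The predictor must then record one sign for each point.

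There are two constructions. Oscillations at scale $w$ force about $w^{-d}$ signs when $w^{2d+2\nu}\asymp\eta$. Small bumps in the corners of a staircase of cubes force about $w^{-(d-1)}$ signs when $w^{d+2}\asymp\eta$. These give the two branches of $\kappa$.

## 6 Related works

**Exact constants.** Korostelev (1993) found the sup-norm constant for $d=1$ and $\nu\le1$. Donoho (1994) connected it to optimal recovery and treated higher smoothness. Bertin (2004) studied multivariate anisotropic classes. These works do not restrict storage. The kernel $\psi$ and the use of independent bumps in lower bounds come from them, and Theorem 5(i) adapts their argument.

**Quantized estimation.** The closest precedent for our question is Zhu and Lafferty (2015), who determine how Pinsker's constant deteriorates under a bit budget. Their lower bound rests on the orthogonal decomposition of squared error into estimation and quantization terms. No such decomposition is available in the supremum norm.

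**Streaming estimation.** Zhang and Simon (2021) and Quan and Lin (2022) construct rate-optimal online non-parametric estimators with nearly minimal memory. Wu et al. (2026) separate working memory from output size in mean estimation. These results concern orders of risk. We leave training unrestricted and study the leading constant.

**Combinatorial tools.** The control of uniform covers through scale-sensitive shattering is due to Alon et al. (1997). We use the version for partial concepts of Alon et al. (2021). Our signs come from the factorization method of Matoušek et al. (2020), which builds on Banaszczyk (1998).

### 6.1 Comparison with the known space bounds

Maran and Restelli state their lower bound as $\Omega(n^{d/(2\nu+d)})$. Once the logarithm in the minimax rate is included, their packing argument gives $\Omega(K)$. This is the metric entropy at scale $\varepsilon_n$ (Kolmogorov and Tikhomirov, 1959). Table 1 compares the bounds.

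| Result | Size | Exponent of $1/\eta$, $\nu=d=1$ | Exponent of $1/\eta$, $\nu=1$, $d=10$ |
|---|---|---|---|
| Packing | $\Omega(K)$ bits | $0$ | $0$ |
| Rounding Korostelev's estimator | $O(K\eta^{-d/\nu})$ bits | $1$ | $10$ |
| Fourier features (Theorems 1, 4) | $\widetilde\Theta(K\eta^{-d/q})$ reals | $1/3$ | $10/3$ |
| Optimal code (Theorems 2, 3) | $\widetilde\Theta(K\eta^{-\kappa})$ bits | $1/4$ | $3/4$ |

*Table 1: Prediction space for $\eta$-efficiency under an equidistributed design.*

## 7 Conclusions

The minimax rate is compatible with a predictor of minimal order of size, but the minimax constant is not. For equidistributed designs, we determined the exponent of the trade-off in every dimension. We also showed that Fourier features, which suffice for the rate, have a strictly worse exponent than the best code.

### 7.1 Future works

We do not know whether the factors of $\log(1/\eta)$ are necessary, or whether a specially chosen design can lower $\kappa$ when $d\ge2$. For $\nu>1$, a sharp exponent would require more information about the singularities of the optimal recovery kernel. Finally, the codebook of Algorithm 1 does not depend on $n$, but we have no implementation that is polynomial in $1/\eta$.

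## A Proofs of Section 3

**Proof of Lemma 1.** Every window in (2) lies in one of $K$ cubes with integer corners and side $2\lceil A\rceil+1$. On such a cube, $u-f$ is the sum of a noise term and a bias of at most $h^\nu$. Fix $h$ so that the bias has $L^2$ norm below $(\sqrt{1+\theta}-1)\rho/2$.

The $L^2$ norm of the noise term is the Euclidean norm of a vector of fixed dimension. Its coordinates are independent and $(1+o(1))\tau$-sub-Gaussian. By (1), its inner product with a unit vector exceeds any fixed $\rho'>\rho$ with probability $o(1/K)$. A finite net of the sphere gives the same conclusion for its norm. A union bound over the cubes completes the proof. ∎

**Proof of Lemma 2.** Let $g=\min\{\psi,1-2^{-\nu}\}$, so that $\psi=\sum_{l\ge0}2^{-l\nu}g(2^l\cdot)$. The function $g$ is Lipschitz and compactly supported, with bounded second derivatives off finitely many hyperplanes. Hence $|\Delta_zg|\le C|z|$ within distance $|z|$ of these hyperplanes, and $|\Delta_zg|\le C|z|^2$ elsewhere. It follows that $\|\Delta_zg\|_2^2\le C\min\{1,|z|^3\}$, and

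$$\|\Delta_z\psi\|_2\le C\sum_{l\ge0}2^{-l(\nu+d/2)}\min\{1,(2^l|z|)^{3/2}\}\le C|z|^{q/2}\log(e+1/|z|).$$

For the lower bound, $\Delta_{te_1}\psi(0)=-2t^\nu$ and $[\Delta_{te_1}\psi]\le4$. So the squared norm is at least $ct^{d+2\nu}$. Also, $\Delta_{te_1}\psi(y)\ge\nu t/2$ when $1\le y_1\le1+t/2$ and $|y_k|\le1/2$ for $k\ge2$. So it is also at least $ct^3$. ∎

**Proof of Theorem 1.** Fix an even Schwartz probability density $\chi$ whose Fourier transform is supported in $[-1,1]^d$. Put

$$\chi_w=w^{-d}\chi(\cdot/w),\qquad \widetilde\psi=\psi*\chi_w,\qquad \widehat f=\widetilde\psi*u/\|\psi\|_1.$$

Then $\widehat f$ has degree at most $R/w$.

Assume (2). Since $\widetilde\psi$ is Schwartz and $u-f$ has norm at most $2\rho$ on each unit cube, the region $|y|>A$ contributes at most $\theta$ to $\widetilde\psi*(u-f)$ when $A$ is large. Therefore

$$\|\psi\|_1\|\widehat f-f\|_\infty\le\int\widetilde\psi(y)|y|^\nu dy+\rho\|\widetilde\psi\|_2+C\theta.$$

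Use $|y|^\nu=1-\psi(y)+(|y|^\nu-1)_+$ and $2\rho\|\widetilde\psi\|_2\le\rho^2+\|\widetilde\psi\|_2^2$. The right side is then at most

$$\|\psi\|_1+\tfrac12\|\psi-\widetilde\psi\|_2^2+\int\widetilde\psi(y)(|y|^\nu-1)_+dy+C\theta.$$

We have $\int\psi(y)(|y+z|^\nu-1)_+dy\le C|z|^3$. Indeed, the integrand is supported on a set of volume $O(|z|)$, where both factors are $O(|z|)$. Thus the third term is $O(w^3)$.

Since $\widetilde\psi-\psi=\frac12\int\Delta_z\psi\,\chi_w(z)dz$, Lemma 2 bounds the second term by $Cw^q\log^2(1/w)$. Take $\theta=c\eta$ and $w^q\log^2(1/w)=c\eta$. ∎

## B Proofs of Section 4

We recall the proof of Lemma 3 for completeness.

**Proof of Lemma 3.** Let $\mathrm{sh}(\mathcal C)$ be the number of sets shattered by a class $\mathcal C$. Let $\mathcal C_\pm$ be the subclasses that give a point $z$ the label $\pm1$. Neither subclass shatters a set containing $z$. If both shatter a set, then $\mathcal C$ shatters its union with $\{z\}$. Hence $\mathrm{sh}(\mathcal C_+)+\mathrm{sh}(\mathcal C_-)\le\mathrm{sh}(\mathcal C)$.

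Scan the points, predicting at each one the label whose subclass has the larger count. If the labeling being encoded has the opposite label, record the point and pass to that subclass. Each record at least halves the count, so there are at most $V\log_2(M+1)$ records. They determine a total extension. ∎

**Proof of Theorem 2.** Assume (2) with $A=2^{1/\nu}$.

**(Part 1: Accuracy)** On $z+[0,1]^d$ we have $|f-a_z|\le2+2\rho$. Translate so that $z=0$ and $a_z=0$. If $s(f(x)-t)\ge1+\theta$, then $s(f-t)\ge\psi_{x,\theta}$ on the support of $\psi_{x,\theta}$. By (2), the function $u$ then gives $(x,t)$ the label $s$.

In particular, the smallest $t\in\mathcal T$ has label $+1$ and the largest has label $-1$, so Step 4 succeeds. The value it finds satisfies $t-1-\theta<f(x)<t+1+2\theta$. Passing from $x$ to $y$ adds at most $\theta$, so the error is at most $1+\eta$.

**(Part 2: Size)** Neighbouring integers $a_z$ differ by at most $4+4\rho$, and the first takes $O(\log R)$ bits. Together they take $O(K)$ bits. If (2) fails and these ranges are exceeded, or Step 4 fails, we return zero.

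Suppose the pairs $(x_i,t_i)_{i\le V}$ are shattered, with pattern $s$ produced by $v_s$. Average (3) for $v_s$ and $v_{-s}$. By convexity, $v=(v_s-v_{-s})/2$ satisfies

$$\int_{\operatorname{supp}\psi_{x_i,\theta}}(\psi_{x_i,\theta}-s_iv)_+^2\le(1+\theta)\rho^2.$$

Divide lengths by $(1+\theta)^{1/\nu}$ and values by $1+\theta$. This gives the hypothesis of Lemma 4 with $\beta=\rho^2\theta/2$. Lemma 3, with $M\le\eta^{-C}$, now bounds the length of each of the $K$ indices by $C\eta^{-\kappa}\log^C(1/\eta)$. ∎

### B.1 Proof of the shattering bound

For a real matrix $A$, let $\gamma_2(A)$ be the minimum, over factorizations $A=UU'$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $U'$. We use the following facts, all in Matoušek et al. (2020).

- $\gamma_2$ is a norm. It is multiplicative under Kronecker products, and hence submultiplicative under entrywise products.
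- The triangular all-ones matrix of order $M\ge2$ has $\gamma_2=O(\log M)$.
- If $A$ has $M\ge2$ rows, some sign vector $s$ satisfies $\|As\|_\infty\le C\gamma_2(A)\sqrt{\log M}$.

By definition, $\gamma_2$ does not increase when rows or columns are deleted or repeated, or when columns are multiplied by numbers in $[-1,1]$.

**Proof of Lemma 4.** After keeping a constant fraction of the points and translating, we may assume $|x_i|\le1/10$. We may also assume that $V$ is large. Put $\Lambda=\lceil\log_2V\rceil$, and write $a\lessapprox b$ for $a\le C\Lambda^Cb$.

**(Part 1: Pairing)** Repeatedly remove a closest pair, as long as at least $V/2$ points remain. The successive distances are nondecreasing and at most $CV^{-1/d}$. Split them into the class $[0,V^{-2}]$ and $O(\Lambda)$ dyadic classes $(w/2,w]$, and keep the largest class.

This gives $m\ge cV/\Lambda$ pairs $(z_j,z_j')$ with $|z_j-z_j'|\le w\le CV^{-1/d}$. Either $w=V^{-2}$, or the $2m$ points are $w/2$-separated.

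Set $\bar w(y)=w^\nu$ if $|y|\le1/2$, and $\bar w(y)=w$ otherwise. Then $|\psi_{z_j}-\psi_{z'_j}|\le C\bar w$.

**(Part 2: Balanced signs)** We claim that every set $T$ of pairs admits signs $s_j$ such that, everywhere,

$$\Big|\sum_{j\in T}s_j(\psi_{z_j}-\psi_{z_j'})\Big|\lessapprox\bar w,\qquad \Big|\sum_{j\in T}s_j(\mathbb 1_{B_{z_j}}-\mathbb 1_{B_{z_j'}})\Big|\lessapprox1.\tag{4}$$

It suffices to check $V^{O(1)}$ locations $y$. For the first sum, use $V^{-3/\nu}$-nets of $\{|y|\le1/2\}$ and $\{1/2<|y|\le2\}$, in general position. For the second, use one location for each pattern of membership in the cubes.

Consider matrices with rows indexed by $y$ and columns indexed by $j$. A threshold matrix $\mathbb 1\{a(y)\le b(j)\}$ has $\gamma_2\lessapprox1$. So does an entrywise product of boundedly many threshold matrices. This covers indicators of cubes, and hence the matrix of the second sum.

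Let $\psi^{[r]}=\min\{\psi,1-r^\nu\}$. Off finitely many hyperplanes,

$$\partial_k\psi^{[r]}(y)=-\sum_{e=\pm1}e\,g_r(ey_k)\prod_{l\ne k}\mathbb 1\{-ey_k\le y_l\le ey_k\},\qquad g_r(t)=\nu t^{\nu-1}\mathbb 1\{r<t<1\}.$$

The function $g_r$ is a mixture of thresholds with total absolute weight at most $2r^{\nu-1}$. Integrating the gradient along the segments $[z_j,z'_j]$ therefore shows that the matrix $\psi^{[r]}(y-z_j)-\psi^{[r]}(y-z'_j)$ has $\gamma_2\lessapprox wr^{\nu-1}$.

For rows with $|y|>1/2$, we may replace $\psi$ by $\psi^{[1/4]}$, which gives $\gamma_2\lessapprox w$. For the other rows, write

$$\psi(y)=\psi^{[w]}(y)+\int_0^w\nu r^{\nu-1}\mathbb 1\{|y|\le r\}\,dr,$$

which gives $\gamma_2\lessapprox w^\nu$. Divide these two matrices by $w$ and $w^\nu$ respectively, and stack them with the matrix of the second sum. The sign bound for the stacked matrix proves (4).

**(Part 3: Discarding protruding cubes)** Let $X$ consist of at least $m$ of the paired points, and let $N_X=\sum_{x\in X}\mathbb 1_{B_x}$. We claim that we can delete at most $m/(4\Lambda)$ points so that the union $U$ of the remaining cubes satisfies

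$$w^2\int_U\frac{dy}{N_X(y)}\lessapprox\Gamma,\qquad \Gamma=\begin{cases}w^2/m,&d\le2,\\ m^{-3/(d-1)},&d\ge3.\end{cases}\tag{5}$$

For $d=1$, delete the $\lfloor m/(8\Lambda)\rfloor$ leftmost points and as many rightmost points. Each $y\in U$ is covered by all the deleted cubes on one side, which proves (5).

Now let $d\ge2$. The gauge of $B_x$ is

$$y\mapsto\max_k\max\{y_k/(1+x_k),\,-y_k/(1-x_k)\}.$$

For each power of two $t$ with $1\le t\le|X|$, let $G_t(y)$ be the $t$-th smallest of these gauges over $x\in X$. Then $\{N_X\ge t\}=\{G_t\le1\}$. The function $G_t$ is positively homogeneous and $2$-Lipschitz. Within each orthant it is nondecreasing in every $|y_k|$. By homogeneity, the shell $\{1<G_t\le1+r\}$ has volume at most $Cr$ for $r\le1$.

Let $E_t(x)=\max_{B_x}G_t$. This maximum is below $2$ and is attained at a corner. If $E_t(x)>1+r$, then $B_x$ contains a point where $G_t=1+r/2$. It therefore contains a cube of side $r/5$ lying in the shell. Since $N_X<t$ on the shell, integrating $N_X$ over it gives

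$$\#\{x\in X:E_t(x)>1+r\}\le Ctr^{1-d}.$$

For every $t$, delete the points with $E_t(x)>1+r_t$, where $r_t=(\Lambda^3t/m)^{1/(d-1)}$. This deletes at most $Cm/\Lambda^2$ points. Afterwards $U\cap\{N_X<t\}$ has volume at most $Cr_t$. A dyadic decomposition gives

$$\int_U\frac{dy}{N_X}\le\frac Cm+\sum_t\frac2t\operatorname{vol}(U\cap\{N_X<t\})\le\frac Cm+C\sum_t\frac{r_t}t\lessapprox m^{-1/(d-1)},\tag{6}$$

because $r_t/t$ is nonincreasing. This proves (5) for $d=2$, and for $d\ge3$ when $mw^{d-1}<\Lambda^3$.

In the remaining case, $d\ge3$ and $mw^{d-1}\ge\Lambda^3$, so the points are $w/2$-separated. Put $r=mw^d/\Lambda^2$. Then $r_1\le w\le r\le1$. Let $t_0$ be the largest power of two with $r_{t_0}\le r$, so that $mr^{d-1}\lessapprox t_0\le m$.

Delete also the points with $1<E_{t_0}(x)\le1+r$. Each of their cubes has a corner in the shell, whose $w$-neighbourhood has volume at most $Cr$. Corners of the same orientation are $w/2$-separated. Thus at most $Cr/w^d=Cm/\Lambda^2$ further points are deleted.

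Now $N_X\ge t_0$ on $U$, so only the terms $t>t_0$ remain in (6). Hence

$$w^2\int_U\frac{dy}{N_X}\lessapprox\frac{w^2r^{2-d}}m\lessapprox m^{1-d}w^{2+2d-d^2}\le m^{-3/(d-1)}.$$

The last step uses $2+2d-d^2<0$ and $w\ge m^{-1/(d-1)}$. This proves (5).

**(Part 4: Weights)** Let $T_0$ be the set of all $m$ pairs. For $k=1,\dots,\Lambda$, apply Part 3 to the points of $T_{k-1}$, and let $T_k$ consist of the pairs that lose neither point. Every $T_k$ has at least $3m/4$ pairs. Let $N_k(y)$ count the cubes of $T_k$ that contain $y$, and let $U_k=\{N_k\ge1\}$.

Put $T_{\Lambda+1}=\varnothing$. Give each point $x$ of the layer $T_k\setminus T_{k+1}$ the weight $\lambda_x=2^k$. Apply (4) to each layer separately, and give $z_j$ and $z'_j$ the signs $s_j$ and $-s_j$. Write $s_x$ for the sign of $x$, and let $v$ realize these signs. Summing the hypotheses gives

$$2^\Lambda m\beta\le\int H_y(v(y))\,dy,\qquad H_y(a)=\sum_{x:\,y\in B_x}\lambda_x\big[\psi_x(y)^2-(\psi_x(y)-s_xa)_+^2\big].\tag{7}$$

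Fix $y\in U_0$, and let $k$ be the largest index with $y\in U_k$. Put $F=\sum_x\lambda_xs_x\psi_x(y)$. Let $M_\pm$ be the total weight of the points of sign $\pm$ whose cubes contain $y$. Only layers up to $k$ contribute, so (4) gives

$$|F|\lessapprox2^k\bar w(y),\qquad |M_+-M_-|\lessapprox2^k.$$

For $k\ge1$ we also have $M_++M_-\ge2^{k-1}N_{k-1}(y)$. Expanding the squares shows that

$$H_y(a)\le2Fa-\min\{M_+,M_-\}\,a^2.\tag{8}$$

We draw two conclusions from (8).

First, if $k\ge1$ and $N_{k-1}(y)$ exceeds a large power of $\Lambda$, then $\min\{M_+,M_-\}\ge2^{k-3}N_{k-1}(y)$. Maximizing (8) gives

$$\sup_aH_y(a)\lessapprox2^k\bar w(y)^2/N_{k-1}(y).\tag{9}$$

Second, the two points of a pair have equal weights and opposite signs, and their kernels differ by at most $C\bar w(y)$. By differentiation, their joint contribution to $H_y$ is nonincreasing for $a\ge C\bar w(y)$ and nondecreasing for $a\le-C\bar w(y)$. So the supremum of $H_y$ is attained on $|a|\le C\bar w(y)$, and (8) always gives $\sup_aH_y(a)\lessapprox2^k\bar w(y)^2$. This covers $k=0$, and it extends (9) to every $k\ge1$ and every value of $N_{k-1}(y)$.

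If $|y|\le1/2$, then $k=\Lambda$ and $N_{\Lambda-1}(y)\ge m$. Integrating in (7), and using (5) and $2^\Lambda\ge V$, we obtain

$$2^\Lambda m\beta\lessapprox\frac{2^\Lambda w^{2\nu}}m+w^2+\sum_{k=1}^\Lambda2^kw^2\int_{U_k}\frac{dy}{N_{k-1}}\lessapprox2^\Lambda\Big(\frac{w^{2\nu}}m+\Gamma\Big).$$

Therefore

$$\beta\lessapprox V^{-2-2\nu/d}+\mathbb 1\{d\ge3\}V^{-(d+2)/(d-1)}\le2V^{-1/\kappa},$$

which is the claim. ∎

## C Proofs of Section 5

Our priors do not depend on the estimator's seed, so we may condition on the seed throughout.

### C.1 Plausible alternatives

Let $r_0=4^{1/\nu}$. Call a function $g$ *admissible* if $[g]\le1$, $\|g\|_\infty\le3$, and $g$ vanishes for $|y|\ge r_0$. Let $\ell=\lceil2r_0+6^{1/\nu}\rceil$. If the sites $c_1,\dots,c_J$ are $\ell$-separated and each $g_j$ is admissible, then $f=\sum_jg_j(\cdot-c_j)$ belongs to the rescaled class for large $n$.

Let $\zeta(y)=\min\{1,(4-|y|^\nu)_+\}$. For $|t|\le1$, $|x|\le1$, $0\le\theta\le1$ and $s=\pm1$,

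$$t\zeta+s\psi_{x,\theta}=s\max\{st\zeta,\ st+1+\theta-|\cdot-x|^\nu\}.\tag{10}$$

This is clear where $\zeta=1$. Elsewhere it follows from $1+\theta-|y-x|^\nu\le3-|y|^\nu\le\zeta(y)-1$. In particular, the function (10) is admissible.

Fix $r,\beta_0>0$, a finite family $\mathcal D$ of admissible functions, and a prior $\pi$ with full support on $\mathcal D$. None of these depends on $n$. Draw the $g_j$ independently from $\pi$. At site $j$, we call an element $b\in\mathcal D$

- *plausible* if $\|(b-g_j)(\cdot-c_j)\|_\mu^2\le\rho^2-\beta_0$;
- *excluded* if $|\widehat f(c_j+y)-b(y)|>r$ for some $|y|\le r_0$.

A site is *exposed* if some $b$ is both plausible and excluded there. *Success* is the event $\|\widehat f-f\|_\infty\le r$.

**Lemma 5.** *For each fixed $\alpha>0$, the probability of success with at least $\alpha K$ exposed sites tends to zero, uniformly over designs, sites and estimators.*

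**Proof.** Let $\lambda=\beta_0/(4\rho^2)$. Given the data, the $g_j$ are independent. Their posteriors are $\pi_j(b)\propto\pi(b)\mathcal L_j(b)$, where $\mathcal L_j$ is the likelihood of the observations near $c_j$.

Call a site *risky* if some excluded $b$ has $\pi_j(b)\ge K^{\lambda-1}$. This property depends only on the data. If at least $\alpha K/2$ sites are risky, the conditional probability of success is at most $(1-K^{\lambda-1})^{\alpha K/2}$, which tends to zero.

Now condition on $g_j=g$, and let $b$ be plausible. The variable $\log(\mathcal L_j(b)/\mathcal L_j(g))$ is normal with mean $-D$ and variance $2D$, where $D\le(1-4\lambda+o(1))\log K$ by (1). So the likelihood ratio is at least $K^{3\lambda-1}$ with probability $1-o(1)$.

The sum $\sum_{b'}\pi(b')\mathcal L_j(b')/\mathcal L_j(g)$ has mean one, so it is at most $K^\lambda$ with probability $1-o(1)$. On both events, $\pi_j(b)\ge\pi(b)K^{2\lambda-1}\ge K^{\lambda-1}$ for large $n$.

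Since $\mathcal D$ is finite and $J\le K$, the expected number of exposed sites that are not risky is $o(K)$. Markov's inequality completes the proof. ∎

Unless stated otherwise, we use $r=1+\eta$ and $\beta_0=\eta$, with $J=\lfloor R/\ell\rfloor^d$ sites on a grid of spacing $\ell$.

### C.2 Backgrounds that force signs

**Lemma 6.** *For small $\beta$, there are $V\ge c\beta^{-\kappa}$ points $x_i$ with $|x_i|\le1/10$, and admissible functions $p_s$ for $s\in\{\pm1\}^V$, such that*

$$\int_{\mathbb R^d}\big(1-|y-x_i|^\nu-s_ip_s(y)\big)_+^2\,dy\le\rho^2-\beta\qquad\text{for all }s,i.\tag{11}$$

**Proof.** We give one construction for each branch of $\kappa$. In both, for small $w$, the function $p_s$ is $1$-Lipschitz, bounded by $1/2$ and supported in $\{|y|\le2\}$. It is therefore admissible. Write $\mathbf 1=(1,\dots,1)$.

**(Part 1: A localized test function)** If $\nu<1$, let $y_0=0$ and $\Phi(y)=-|y|^\nu$. If $\nu=1$, let $y_0=-\mathbf 1$ and $\Phi(y)=(\min_ky_k)_+$. In both cases $\Phi$ is homogeneous of degree $\nu$, and $\psi(y_0+y)=\psi(y_0)+\Phi(y)$ for $|y|\le1$.

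We construct $\phi\in C_c^\infty$ with $\int\phi=0$ such that $\Xi(z)=\int\Phi(y+z)\phi(y)dy$ satisfies

$$\Xi(0)=1,\qquad \Xi(z)=O(|z|^{-d-1})\ \text{ as }|z|\to\infty.\tag{12}$$

For $\nu=1$, the directional derivative $\partial_{\mathbf 1}\Phi$ is the indicator of the positive orthant. Hence $\partial_1\cdots\partial_d\partial_{\mathbf 1}\Phi=\delta_0$. Take $\phi=(-1)^{d+1}\partial_1\cdots\partial_d\partial_{\mathbf 1}\phi_0$, where $\phi_0\in C_c^\infty$ and $\phi_0(0)=1$. Then $\Xi(z)=\phi_0(-z)$.

For $\nu<1$, let $P=\prod_{e\in\{\pm1\}^d}\partial_e^{\,d+2}$. We first check that the distribution $P\Phi$ is nonzero. Use coordinates $y=t\mathbf 1+y'$ with $y'\perp\mathbf 1$. In the open positive orthant,

$$|y|^\nu=\int_0^\infty\nu a^{\nu-1}\Big(1-\prod_k\mathbb 1\{y_k\le a\}\Big)da.$$

So there $\partial_1\cdots\partial_d\Phi$ is a nonzero multiple of $t^{\nu-1}\otimes\delta_0(y')$. Every $e\ne\pm\mathbf 1$ has a nonzero component $e'$ orthogonal to $\mathbf 1$. After applying $P$, the part of highest order in $y'$ is a nonzero multiple of

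$$(\partial_t^{2d+4}t^{\nu-1})\otimes\prod_{e\ne\pm\mathbf 1}\partial_{e'}^{\,d+2}\delta_0.$$

This does not vanish, because $-1<\nu-1<0$. We can therefore choose $\phi=P\phi_0$ with $\Xi(0)=1$.

For the decay, let $e$ be the sign vector of $z$. On $\{|y-z|<|z|/3\}$ we have $|y|=\max_ke_ky_k$, which grows at unit speed in the direction $e$. Integrating by parts $d+2$ times in this direction gives $\Xi(z)=O(|z|^{\nu-d-2})$. This proves (12).

**(Part 2: Oscillating backgrounds)** Choose a constant $D$ so large that the translates of $\phi$ by $D\mathbb Z^d$ have disjoint supports and $\sum_{j\in\mathbb Z^d\setminus\{0\}}|\Xi(Dj)|\le1/2$. Let the $x_i$ be the points of $Dw\mathbb Z^d$ with $|x_i|\le1/10$, so that $V\asymp w^{-d}$. Put

$$p_s(y)=a\sum_js_j\,\phi\Big(\frac{y-y_0-x_j}w\Big),\qquad a=a_0w^{d+\nu}.$$

Then $\|p_s\|_2^2\le Ca^2$, and

$$s_i\langle\psi_{x_i},p_s\rangle=aw^{d+\nu}\sum_js_is_j\,\Xi\Big(\frac{x_j-x_i}w\Big)\ge\tfrac12aw^{d+\nu}.$$

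For a small enough constant $a_0$, this yields

$$\|\psi_{x_i}-s_ip_s\|_2^2\le\rho^2-cw^{2d+2\nu}.\tag{13}$$

Inequality (13) implies (11) with $\beta=cw^{2d+2\nu}$, and then $V\asymp\beta^{-d/(2d+2\nu)}$.

**(Part 3: Staircase backgrounds)** Let $d\ge2$. Choose $V\asymp w^{-(d-1)}$ points that are $5dw$-separated in $\{x:\sum_kx_k=0,\ |x|\le1/10\}$. Put

$$\phi_i(y)=\nu\big(w-|y-x_i-(1-2w)\mathbf 1|\big)_+,\qquad p_s=\sum_is_i\phi_i.$$

On the support of $\phi_i$, every coordinate of $y-x_i$ lies in $[1-3w,1-w]$. Hence $\psi_{x_i}\ge\nu w\ge\phi_i$ there.

For $j\ne i$, the coordinates of $x_j-x_i$ sum to zero, so one of them is at least $5w$. On the support of $\phi_j$ we then have $|y-x_i|\ge1+2w$, and so $1-|y-x_i|^\nu\le-\nu w\le-\phi_j(y)$. Thus $\phi_j$ contributes nothing to (11). The integral equals

$$\|\psi_{x_i}-\phi_i\|_2^2\le\rho^2-\|\phi_i\|_2^2=\rho^2-cw^{d+2}.$$

With $\beta=cw^{d+2}$, we get $V\asymp\beta^{-(d-1)/(d+2)}$. ∎

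### C.3 Space complexity lower bound

**Proof of Theorem 3.** Apply Lemma 6 with $\beta=C_1\eta$, and define the admissible functions

$$b_{s,i}=s_i\max\{s_ip_s,\ 1+2\eta-|\cdot-x_i|^\nu\}.$$

By (11), $\|b_{s,i}-p_s\|_2^2\le\rho^2-\beta+C\eta$, which is at most $\rho^2-2\eta$ for large $C_1$. By equidistribution, with probability $1-o(1)$, every $b_{s,i}$ is plausible at every site that carries $p_s$. If such a site $c_j$ is not exposed, then

$$s_i\widehat f(c_j+x_i)\ge s_ib_{s,i}(x_i)-1-\eta>0\qquad\text{for all }i.$$

At each site, draw a uniform sign vector $s^j$. Set $g_j=p_{s^j}$ with probability $9/10$. Otherwise set $g_j=b_{s^j,i}$ for a uniform $i$.

Outside an event of probability $o(1)$, fewer than $3J/20$ sites use the second option. Also, by Lemma 5, success entails fewer than $J/20$ exposed sites. In that case at least $4/5$ of the $JV$ pairs $(j,i)$ satisfy $s_i^j\widehat f(c_j+x_i)>0$.

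By Hoeffding's inequality, a fixed function satisfies even $3/4$ of these inequalities with probability at most $e^{-JV/8}$. The success probability is therefore at most $2^Se^{-JV/8}+o(1)$. This tends to zero when $S\le JV/8$. ∎

### C.4 Lower bound for Fourier features

**Proof of Theorem 4.** Let $W=2\pi\eta^{-1/q}\log^{-4}(1/\eta)$. The rescaled estimate has angular frequencies at most $W$. Suppose that $P_n(1+\eta)$ does not tend to one.

**(Part 1: The estimate is forced)** Fix an even Schwartz function $\mathsf V$ on $\mathbb R$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\mathsf V_W=W\mathsf V(W\cdot)$. For a small constant $a_0$, put

$$g=\psi-\int\mathsf V_W(t)\,\psi_{te_1}\,dt,\qquad p=a_0\zeta g,\qquad A(x)=\frac{\langle\psi_x,p\rangle}{\|\psi\|_1}.$$

Since $\|g\|_\infty$ and $[g]$ are at most $C$, the function $p$ is admissible. Also $|A|\le C\|p\|_2\le Ca_0$.

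Let $\delta=C_2(\eta+\|p\|_2^2)$. Let $\mathcal D$ consist of $p$ and the functions

$$b_{x,s}=(A(x)-s\delta)\zeta+s\psi_{x,2\eta},$$

where $s=\pm1$ and $x$ runs over a fine finite net of the segment $[-e_1,e_1]$. Give $\mathcal D$ the uniform prior. Expanding the square, we find

$$\|b_{x,s}-p\|_2^2\le\rho^2-2\delta\|\psi\|_1+C(\eta+\|p\|_2^2+\delta^2).$$

Choose $C_2$ large, and then $a_0$ and $\eta_0$ small. The right side is then at most $\rho^2-2\eta$, and $b_{x,s}$ is admissible by (10).

By Lemma 5 and equidistribution, there is a successful outcome with an unexposed site that carries $p$ and at which all the $b_{x,s}$ are plausible. Move this site to the origin. Comparing $\widehat f(x)$ with $b_{x,1}(x)$ and $b_{x,-1}(x)$ gives $|\widehat f-A|\le\delta$ on the net.

Success implies $\|\widehat f\|_\infty\le5$, so $|\partial_1\widehat f|\le5W$ by Bernstein's inequality. For a fine enough net, chosen independently of $n$, it follows that $|\widehat f-A|\le2\delta$ on the whole segment.

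**(Part 2: High frequencies)** The functional $F\mapsto F(0)-\int\mathsf V_W(t)F(te_1)dt$ vanishes on $\widehat f$. Its value on $A$ is $\langle g,p\rangle/\|\psi\|_1$. By Part 1 and the decay of $\mathsf V$,

$$a_0\int\zeta g^2\le C(\delta+W^{-4})\le C'\Big(\eta+a_0^2\int\zeta g^2+W^{-4}\Big),$$

where $C'$ does not depend on $a_0$. The decay of $\mathsf V$ also gives $\int(1-\zeta)g^2\le CW^{-4}$. Taking $a_0\le1/(2C')$, we conclude that $\|g\|_2^2\le C(\eta+W^{-4})$.

The Fourier transforms of $g$ and $\psi$ agree for $|\omega_1|\ge2W$. For $|\omega_1|\le2W$, we have $\sin^4(t\omega_1/2)\le C(tW)^4\sin^4(\omega_1/(2W))$. Plancherel's identity and Lemma 2 now give

$$ct^q\le\|\Delta_{te_1}\psi\|_2^2\le C(tW)^4W^{-q}\log^2W+C(\eta+W^{-4}).$$

Take $t=1/(W\log^3W)$. Since $q\le3$, the terms other than $C\eta$ on the right are $o(t^q)$ as $W\to\infty$. Hence $\eta\ge c(W\log^3W)^{-q}$. For small $\eta$, this contradicts the definition of $W$. ∎

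### C.5 Extension to arbitrary passive designs

**Proof of Theorem 5.** Add unused design points so that $\mu$ has mass exactly $K$, and extend $\mu$ periodically. The *density* of a subset of the torus is its volume divided by $K$. For $G\in L^1(\mathbb R^d)$, define

$$\mathcal E(G)=\frac1K\int_{[0,R)^d}\Big|\int G(y-x)\,d\mu(y)-\int G\Big|\,dx.$$

This is a translation-invariant seminorm. It satisfies $\mathcal E(G)\le2\|G\|_1$ and $\mathcal E(k*G)\le\|k\|_1\mathcal E(G)$.

**(Part 1: Proof of (i))** Fix $\alpha_0>0$. For large $n$, we can cover all but a fraction $\alpha_0/2$ of the torus by equal cubes of a large fixed side, separated by corridors of width $\ell$. Place one site uniformly and independently in each cube. For some fixed $\alpha>0$, any given set of density at least $\alpha_0$ contains at least $\alpha K$ sites with probability $1-o(1)$, uniformly over such sets. We call these sites *scattered*.

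The mean of $\|\psi_x\|_\mu^2$ over $x$ is $\rho^2$. By Markov's inequality, $\|(1-\eta/2)\psi_x\|_\mu^2\le(1-\eta/2)\rho^2$ on a set of density at least $\eta/2$.

Use scattered sites and the uniform prior on $\{0,\pm(1-\eta/2)\psi\}$, with $r=1-\eta$ and $\beta_0=\eta\rho^2/2$. Every site in this set with $g_j=0$ is exposed, because $\widehat f$ cannot be within $r$ of both bumps. Lemma 5 proves (i).

**(Part 2: Good designs are nearly uniform)** Call a design *thin* if $\|\psi_{x,2\eta}\|_\mu^2\le\rho^2-\eta$ on a set of density at least $\eta$. Repeat Part 1 with the family $\{0,\pm\psi_{0,2\eta}\}$, $r=1+\eta$ and $\beta_0=\eta$. This gives a first prior, under which thin designs succeed with probability $o(1)$.

Now suppose the design is not thin. The function $x\mapsto\|\psi_{x,2\eta}\|_\mu^2$ is nonnegative, has mean $\rho^2+O(\eta)$, and exceeds $\rho^2-\eta$ outside a set of density $\eta$. Its mean absolute deviation is therefore $O(\eta)$. Since $\|\psi_{0,2\eta}^2-\psi^2\|_1\le C\eta$, we obtain

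$$\mathcal E(\psi^2)\le C\eta.\tag{14}$$

In each of Parts 3 and 4 we construct a second prior, under which designs that are not thin succeed with probability at most $1/5+o(1)$. Let $\vartheta$ be the probability, over the seed, that the design is thin. The worst-case success probability is then at most

$$\min\{1-\vartheta,\ \vartheta+1/5\}+o(1)\le3/5+o(1),$$

which suffices. Both second priors use the grid of sites, shifted by a single uniform vector of the torus.

**(Part 3: Proof of (ii))** Let $\theta=C_1\eta$ and $M=\lfloor1/(4\theta)\rfloor$. Draw $t_j$ uniformly from $\{4\theta,8\theta,\dots,4M\theta\}$. Set $g_j=t_j\zeta$ with probability $9/10$. Otherwise set $g_j=t_j\zeta\pm(1-\theta)\psi$, with a random sign. These functions are admissible by (10) and convexity.

Call a site *bad* if $(1-\theta)^2\|\psi_{c_j}\|_\mu^2>\rho^2-\eta$. By (14), each site is bad with probability at most $1/100$ when $C_1$ is large. So with probability at least $4/5$, at most $J/20$ sites are bad.

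At a site that carries $t_j\zeta$ and is neither bad nor exposed, we have $|\widehat f(c_j)-t_j|\le\theta+\eta<2\theta$. Thus $\widehat f$ determines $t_j$. Counting sites as in Appendix C.3, we see that, outside an event of probability $1/5+o(1)$, success requires this at $3J/4$ sites or more. The success probability is therefore at most

$$\tfrac15+2^{S+J}M^{-3J/4}+o(1),$$

which proves (ii).

**(Part 4: Proof of (iii))** Let $d=1$. We first deduce from (14) that, for every $G$ supported in $[-2,2]$,

$$\mathcal E(G)\le C\eta\|G\|_{H^{1+\nu}},\tag{15}$$

where $H^{1+\nu}$ is the $L^2$ Sobolev space.

Let $\Psi$ be the Fourier transform of $\psi^2$. Two integrations by parts give

$$\Psi(\omega)=\frac2{\omega^2}\int_0^1(1-\cos\omega y)\big[2\nu(1-\nu)y^{\nu-2}(1-y^\nu)+2\nu^2y^{2\nu-2}\big]dy.$$

The bracket is positive. It equals $2$ if $\nu=1$, and it is at least $cy^{\nu-2}$ on $(0,1/2)$ if $\nu<1$. Hence $\Psi(\omega)\ge c(1+|\omega|)^{-1-\nu}$. The derivative of $y\psi(y)^2$ has bounded variation, so $|\Psi'(\omega)|\le C(1+|\omega|)^{-2}\le C\Psi(\omega)$.

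Define $k$ by $\mathcal Fk=\mathcal FG/\Psi$, where $\mathcal F$ is the Fourier transform. Then $G=k*\psi^2$. By Cauchy–Schwarz and Plancherel,

$$\|k\|_1\le C\|\mathcal Fk\|_{H^1}\le C\big(\|G\|_{H^{1+\nu}}+\|yG\|_{H^{1+\nu}}\big)\le C\|G\|_{H^{1+\nu}}.$$

Together with (14), this proves (15).

Now use the prior of Appendix C.3 with the oscillating backgrounds, so that $\beta=C_1\eta=cw^{2+2\nu}$ and $a=a_0w^{1+\nu}$. Let $G=(\psi_{x_i,2\eta}-s_ip_s)^2$. This function dominates $(b_{s,i}-p_s)^2$, and $\int G\le\rho^2-\beta+C\eta$ by (13).

Let $\widetilde\psi$ be the convolution of $\psi_{x_i}$ with an even mollifier of width $t=w^{1+\nu/2}$. Since $\|\Delta_z\psi\|_1\le C|z|^{1+\nu}$ and $[\psi]\le1$, we have

$$\|\widetilde\psi-\psi_{x_i}\|_1\le Ct^{1+\nu},\qquad \|\widetilde\psi^{(l)}\|_\infty\le Ct^{\nu-l}\le Cw^{-l}\quad(l=1,2).$$

Write $G=\psi_{x_i}^2+G_1+G_2$, where $G_1=p_s^2-2s_i\widetilde\psi p_s$. Then $\|G_1^{(l)}\|_\infty\le Caw^{-l}$ for $l\le2$. By interpolation, $\|G_1\|_{H^{1+\nu}}\le Caw^{-1-\nu}\le C$. The remainder satisfies

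$$\|G_2\|_1\le C\eta+Cat^{1+\nu}\le C\eta+C\beta w^{\nu/2}.$$

By (14) and (15), it follows that $\mathcal E(G)\le C\eta+C\beta w^{\nu/2}$, where $C$ does not depend on $C_1$.

Choose $C_1$ large and then $\eta_0$ small. By Markov's inequality, each pair $(j,i)$ has $\|(b_{s^j,i}-p_{s^j})(\cdot-c_j)\|_\mu^2>\rho^2-\eta$ with probability at most $1/100$. So with probability at least $4/5$, this happens for at most $1/20$ of the pairs.

Discard these pairs from the count in Appendix C.3. Success still forces at least $3/4$ of the signs. The success probability is therefore at most $1/5+2^Se^{-JV/8}+o(1)$, which proves (iii). ∎
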